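\documentclass[preprint]{elsarticle}

\usepackage[margin=3cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{mydef}{Definition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{property}{Property}[section]
\newtheorem{proposition}{Proposition}

\newcommand{\up}{^{\uparrow}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\minRow}{\mathit{minRow}}

\begin{document}

\begin{frontmatter}

\title{Enumerative biclustering with online partitioning in near-linear time per bicluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper presents Sieve\_CVC, a deterministic algorithm that enumerates all maximal biclusters with constant values on columns in an $n\times m$ numerical dataset. It accepts a separate perturbation bound for each column, missing values and a minimum number of rows. Veroneze and Von Zuben solved this problem with RIn-Close\_CVC3 in $O(n^3m^2)$ time per bicluster, and the bound of its predecessor, which keeps a symbol table, is about $n^2m^2$. Sieve\_CVC is proved to be complete, correct and non-redundant, with worst-case delay $O(nm\log^2n\log^2m)$. Up to logarithmic factors, a bicluster therefore costs one pass over the data. The gain comes from a new test of row-maximality: the biclusters that generate a candidate jointly supply a short certificate for it, and many candidates are tested together by binary search. The price is a memory usage that grows with the number of biclusters.
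\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Biclustering looks for groups of objects that behave alike on a subset of the attributes \cite{Madeira}. In a bicluster with constant values on columns (CVC), the selected objects agree on each selected attribute, up to a prescribed perturbation. Formal concepts and closed itemsets are the binary case of this notion. Numerical data can be brought to the binary case by binning, but biclusters that straddle the border between two bins are then lost. \emph{Online partitioning} avoids the loss by choosing the intervals during the search.

Veroneze \textit{et al.} \cite{VBZ,VZ} ask an enumerative biclustering algorithm to be:
\begin{enumerate}
\item Efficient: its runtime is at most the number $q$ of maximal biclusters times a polynomial in the size of the dataset.
\item Complete: no maximal bicluster is missed.
\item Correct: every reported submatrix respects the perturbation bounds.
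\item Non-redundant: only maximal biclusters are reported, each of them once.
\end{enumerate}

The main result of \cite{VZ} is that RIn-Close\_CVC3 has these four properties, with runtime $O(qn^3m^2)$ on a matrix with $n$ rows and $m$ columns. This is far from the binary case, where a bicluster costs about $nm$ operations \cite{NR,MS}. The gap has a clear source. Under online partitioning a bicluster can have on the order of $nm$ candidate descendants, and a candidate need not be maximal. Testing one candidate directly takes another $nm$ operations. To reach the cost of the binary case, candidates must be decided in almost constant amortized time, which is too little even to read their row-sets.

\subsection{Contributions}

We close this gap up to logarithmic factors. Let $\ell$ be $n+m$ plus the number of non-missing entries, so that $\ell=O(nm)$. We propose an algorithm, named Sieve\_CVC, for the problem solved by RIn-Close\_CVC3. Proposition~\ref{prop:main} establishes the following.
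\begin{itemize}
\item It has the four properties above. After the input has been read and its columns sorted, its runtime is $O(q\ell\log^2n\log^2m)$. This improves the bound of \cite{VZ} by a factor of $n^2m$, apart from logarithms.
\item The time between consecutive outputs is $O(\ell\log^2n\log^2m)$ in the worst case. Neither randomization nor fast matrix multiplication is used.
\item The bound does not depend on the perturbations or on the number of distinct values in a column. The number $q$ counts only the biclusters that reach the minimum number of rows.
\end{itemize}

The improvement concerns time. Sieve\_CVC uses $O(nm+q\ell\log n)$ words of memory, whereas the memory of RIn-Close\_CVC3 does not depend on $q$. Our results are theoretical, and no experiments are reported.

\subsection{Structure of the paper}

Section~\ref{sec:bic} fixes the notation, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:recap} collects the known tools that we need. Section~\ref{sec:main} describes and analyzes Sieve\_CVC. Section~\ref{sec:conclusion} closes with open questions.

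\section{Biclustering}
\label{sec:bic}

We follow the notation of \cite{VZ}. The matrix $\mathbf{A}_{n\times m}=(a_{ij})$ has row index set $X$ and column index set $Y$. We assume $n,m\ge2$ and take logarithms in base 2. Column $j$ has a maximum perturbation $\epsilon_j\ge0$. Let $X_j$ be the set of rows whose entry in column $j$ is not missing, and put
\[
n_j=|X_j|,\qquad \ell=n+m+\sum_{j\in Y}n_j .
\]
For a non-empty $I\subseteq X_j$, write $\lo_j(I)=\min_{i\in I}a_{ij}$ and $\hi_j(I)=\max_{i\in I}a_{ij}$.

\begin{mydef}[CVC bicluster]
A column $j$ \emph{fits} a non-empty set $I\subseteq X$ if $I\subseteq X_j$ and $\hi_j(I)-\lo_j(I)\le\epsilon_j$. The set of columns that fit $I$ is denoted by $I\up$. A pair $(I,J)$ with $J\subseteq I\up$ is a \emph{CVC bicluster}. It is \emph{maximal} if adding any row or any column to it gives a pair that is not a CVC bicluster.
\end{mydef}

The column-set may be empty. The only pair that can be maximal with an empty column-set is $(X,\emptyset)$, and the user may discard it. Given an integer $1\le\minRow\le n$, a row-set is called \emph{large} if it has at least $\minRow$ rows. The number of maximal CVC biclusters with a large row-set is denoted by $q$.

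\subsection{Maximality and blocking sets}

\begin{property}[Anti-monotonicity]
\label{prop:anti}
If $\emptyset\ne G\subseteq I$, then $I\up\subseteq G\up$.
\end{property}

\begin{mydef}[Blocking set and extent]
For a non-empty $G\subseteq X$ and a row $r\notin G$, the \emph{blocking set} of $r$ is
\[
B(G,r)=G\up\setminus(G\cup\{r\})\up .
\]
The set $G$ is an \emph{extent} if $B(G,r)\neq\emptyset$ for every $r\notin G$. The \emph{minimal blocking sets} of $G$ are the inclusion-minimal members of $\{B(G,r):r\notin G\}$.
\end{mydef}

By these definitions, the maximal CVC biclusters are exactly the pairs $(G,G\up)$ in which $G$ is an extent. In particular $X$ is an extent, so $q\ge1$. An extent $G$ equals the set of rows $i$ with $a_{ij}\in[\lo_j(G),\lo_j(G)+\epsilon_j]$ for all $j\in G\up$, because this set contains $G$ and every column of $G\up$ fits it. Thus $G$ is determined by $G\up$ and the values $\lo_j(G)$, which gives
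\begin{equation}
q\le(n+1)^m. \label{eq:q}
\end{equation}

\subsection{Model of computation}

We use the word RAM. Entries can be accessed in constant time, and we only apply to them the tests $a\le b$ and $a-b\le\epsilon_j$, at unit cost. As is usual for enumeration algorithms that store their solutions, a word must be able to hold a memory address. We take words of $W=\Theta(\log(qnm))$ bits, with a sufficiently large constant. The value of $q$ is not given to the algorithm.

\section{Related works}
\label{sec:related}

The closest works are those on the RIn-Close family \cite{VBZ,VZ}. RIn-Close\_CVC splits the row-set of each bicluster along the remaining columns, tests each part for row-maximality, and removes repetitions with a symbol table. RIn-Close\_CVC3 replaces the table by a lexicographic test on rows, which saves memory but raises the worst-case time. It also introduces missing values and one perturbation per column. RIn-Close\_CVCP is a faster variant for zero perturbation. Kaytoue \textit{et al.} \cite{Kaytoue} mine CVC biclusters through pattern structures and triadic concepts. Their methods generate concepts that hold no maximal bicluster, and they are not known to be efficient in the above sense \cite[Section~3]{VZ}.

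More is known for binary data. In-Close5 \cite{Andrews} spends $O(nm^2)$ time per formal concept. Nourine and Raynaud \cite{NR} obtain $O((n+m)m)$ by storing the concepts in a trie. Mary and Strozecki \cite{MS} report delay $O(nm)$ for the closure of a set family under intersection. These algorithms rely on the fact that an intersection of extents is an extent, which fails for perturbed biclusters (see Table~\ref{tab:example}). Algorithms for maximal cliques, such as \cite{CR}, list the maximal row-sets for one fixed column-set. They do not control the repetitions among the $2^m$ column-sets. Table~\ref{tab:comparison} summarizes the bounds.

\begin{table}[!htb]
\centering
\small
\caption{Time per maximal bicluster. The bounds for In-Close5 and RIn-Close are those given in \cite{VZ}, and $\sigma$ is the cost of a search in the symbol table.}
\label{tab:comparison}
\begin{tabular}{lllc}
\toprule
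Algorithm & Data & Time & Polynomial memory\\
\midrule
In-Close5 \cite{Andrews} & binary & $O(nm^2)$ & $\checkmark$\\
Nourine--Raynaud \cite{NR} & binary & $O((n+m)m)$ & \\
Mary--Strozecki \cite{MS} & binary & $O(nm)$ & $\checkmark$\\
RIn-Close\_CVCP \cite{VBZ} & $\epsilon=0$ & $O(nm(\log n+m))$ & $\checkmark$\\
RIn-Close\_CVC \cite{VBZ} & $\epsilon\ge0$ & $O(nm(n\log n+nm+\sigma))$ & \\
RIn-Close\_CVC3 \cite{VZ} & $\epsilon_j\ge0$, missing values & $O(n^3m^2)$ & $\checkmark$\\
Sieve\_CVC & $\epsilon_j\ge0$, missing values & $O(nm\log^2n\log^2m)$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Ideas taken from earlier work}

Our candidates are those of RIn-Close\_CVC. In a concept lattice, minimal blocking sets correspond to the upper neighbors of a concept, as in Lindig's algorithm \cite{Lindig}. Nourine and Raynaud \cite{NR} recognize neighbors by counting the attributes that produce the same set, and we use the same count to schedule candidates. Sets receive unique names through a binary trie, in the manner of Sundar and Tarjan \cite{ST}. Lemma~\ref{lem:cover} adapts the comparison of greedy and fractional set covers due to Lov\'asz \cite{Lovasz} and Chv\'atal \cite{Chvatal}, with geometric thresholds as in \cite{CKW}. Regulating the delay with a queue is standard \cite{CS}.

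To our knowledge, the new ingredients are the certificates of Section~\ref{ssec:cert}, the binary search of Section~\ref{ssec:sieve}, and the balance between the two: a candidate with a long certificate also has many places where it can be tested.

\section{Recapping principles of online partitioning}
\label{sec:recap}

We address the same problem as RIn-Close\_CVC3.

\medskip
\noindent\textbf{Problem}: Given $\mathbf{A}_{n\times m}$, the perturbations $\epsilon_j$ and $\minRow$, list each maximal CVC bicluster with a large row-set exactly once.
\medskip

As preprocessing, we list each $X_j$ and sort it by the values of column $j$. This takes $O(nm+\ell\log n)$ time.

\subsection{Windows}

The next definition describes the row-sets that RIn-Close\_CVC3 generates from a bicluster.

\begin{mydef}[Window]
Let $I$ be an extent and $j\notin I\up$. A \emph{window of $I$ in column $j$} is an inclusion-maximal non-empty subset of $I$ that $j$ fits.
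\end{mydef}

A window $G$ consists of all rows of $I\cap X_j$ whose value in column $j$ lies in $[\lo_j(G),\hi_j(G)]$. No window of $I$ in column $j$ contains another. Hence these windows have distinct minima and distinct maxima, and minima and maxima put them in the same order, denoted by $\preceq$. There are at most $|I\cap X_j|$ of them. Two pointers moving along the sorted column visit all of them in $O(1+n_j)$ time. Each row of $I\cap X_j$ enters the current set once and leaves it once.

\subsection{Names for row-sets}
\label{ssec:names}

Windows are too numerous to be written out, so we compare them by name. We use the following result of Andersson and Thorup \cite[Corollary~4 of the arXiv version]{AT}. There is a deterministic linear-space dictionary that holds $N$ integer keys bounded by $Z<2^W$ and supports search and insertion in worst-case time $O(\log\log N\cdot\log\log Z/\log\log\log Z)$. This is $O(\log^2W)$. By \eqref{eq:q} we have $W=O(m\log n)$, so one dictionary operation costs
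\begin{equation}
O\big((\log m+\log\log n)^2\big)=O(\log n\log^2m). \label{eq:dict}
\end{equation}

Write the characteristic vector of the current row-set, padded with zeros, on the leaves of a complete binary tree of height $\lceil\log n\rceil$. The name of a leaf is its bit. If the children of a node have names $u$ and $v$, from left to right, its name is the integer stored in a global dictionary under the key $(u+v)^2+u$. An absent key is inserted with the next unused integer, starting from 2.

The key determines the pair $(u,v)$. By induction on the height, two nodes of the same height receive the same name, at any moments of the execution, if and only if their leaves carry the same bits. The name of the root therefore identifies the row-set. Adding or removing one row takes $O(\log n)$ dictionary operations. We attach a constant number of fields to each name, such as list heads and a flag \emph{found}. The algorithm will create $O(q\ell\log n)$ names, so the keys fit in a word.

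\section{Sieve\_CVC}
\label{sec:main}

Sieve\_CVC works in rounds $t=1,\dots,m$. Each extent that it finds proposes its windows for later rounds. We first show that the proposers of a candidate reveal a set of columns that suffices to test its row-maximality. We then show how to test many windows of one extent in one column together, and how to choose these groups. The full algorithm is given in Section~\ref{ssec:algo}.

\subsection{Proposals}

\begin{mydef}[Proposal]
For a large extent $I$ and a large set $G$, let
\[
T(I,G)=\{j\notin I\up : G\text{ is a window of $I$ in column $j$}\}.
\]
If $T(I,G)\ne\emptyset$, then $I$ \emph{proposes $G$ for round} $t=|I\up|+|T(I,G)|$, and $G$ is a \emph{candidate} of round $t$. We write $P_t(G)$ for the list of extents that propose $G$ for round $t$, in non-decreasing order of $|T(I,G)|$.
\end{mydef}

The sets $I\up$ and $T(I,G)$ are disjoint subsets of $G\up$. Therefore
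\begin{equation}
|I\up|<t\le|G\up|\qquad\text{for all } I\in P_t(G). \label{eq:round}
\end{equation}
A proposal is stored as one \emph{record} $(I,j,G)$ for each $j\in T(I,G)$. The record occupies $O(1)$ words. It holds a pointer to $I$, the column $j$, the name of $G$, and two rows of $G$ that attain $\lo_j(G)$ and $\hi_j(G)$. We call these the \emph{extreme rows} of $G$ in column $j$.

A large extent $G\ne X$ is \emph{due} in round $t=|G\up|$. In that round its proposers reveal all its minimal blocking sets.

\begin{lemm}
\label{lem:due}
Let $G$ be due in round $t$.
\begin{enumerate}
\item[(a)] For every minimal blocking set $B$ of $G$, some $I\in P_t(G)$ has $T(I,G)=B$.
\item[(b)] For every $I\in P_t(G)$, we have $I\up=G\up\setminus T(I,G)$, and $T(I,G)=B(G,u)$ for some row $u\notin G$.
\end{enumerate}
\end{lemm}

\begin{proof}
(a) Let $B=B(G,v)$, which is non-empty because $G$ is an extent. Put $J=(G\cup\{v\})\up=G\up\setminus B$. Let $I$ be an inclusion-maximal superset of $G\cup\{v\}$ that all columns of $J$ fit. Property~\ref{prop:anti} gives $I\up=J$, so $I$ is a large extent.

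Take $u\in I\setminus G$. All columns of $J$ fit $G\cup\{u\}$, so $B(G,u)\subseteq B$, and equality holds by the minimality of $B$. Thus each $j\in B$ fits $G$ and fits no strictly larger subset of $I$ containing $G$. As $j\notin I\up$, this means $j\in T(I,G)$. Conversely, $T(I,G)\subseteq G\up\setminus I\up=B$. So $T(I,G)=B$, and the round of the proposal is $|J|+|B|=t$.

(b) The disjoint subsets $I\up$ and $T(I,G)$ of $G\up$ have total size $t=|G\up|$, so they partition $G\up$. In particular $I\ne G$. Take $u\in I\setminus G$. Every column of $I\up$ fits $G\cup\{u\}$. No column of $T(I,G)$ does, since $G$ is a window in each of them. Hence $B(G,u)=T(I,G)$.
\end{proof}

If $G$ is due in round $t$, we call $I\in P_t(G)$ \emph{tight} when $T(I,G)$ is a minimal blocking set of $G$. Since $G\neq X$, it has a minimal blocking set, so $P_t(G)$ is not empty. The two parts of Lemma~\ref{lem:due} also give the following.

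\begin{property}
\label{prop:tight}
Let $G$ be due in round $t$. If $I\in P_t(G)$ is not tight, then $T(I,G)$ strictly contains $T(I',G)$ for some tight $I'$, which precedes $I$ in $P_t(G)$. In particular, the first member of $P_t(G)$ is tight.
\end{property}

Table~\ref{tab:example} gives an example. The extent $\{x_1,x_2\}$, with column-set $\{y_1\}$, proposes both $\{x_1\}$ and $\{x_2\}$ for round 2 through column $y_2$. The candidate $\{x_2\}$ is an extent, with minimal blocking sets $\{y_2\}$ and $\{y_1\}$. The second of these is revealed by its other proposer, $\{x_2,x_4\}$. The candidate $\{x_1\}$ also has a second proposer, $\{x_1,x_3\}$. Yet it is not an extent, because $x_4$ can be added to it, although $x_4$ belongs to neither proposer. Counting proposals thus cannot replace a test against the outside rows.

\begin{table}[!htb]
\centering
\small
\caption{A dataset with $\epsilon_1=\epsilon_2=1$ and $\minRow=1$. The extents $\{x_1,x_2\}$ and $\{x_1,x_3\}$ intersect in a set that is not an extent.}
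\label{tab:example}
\begin{tabular}{c|cc}
 & $y_1$ & $y_2$\\
\hline
$x_1$ & 1 & 1\\
$x_2$ & 0 & 3\\
$x_3$ & 3 & 0\\
$x_4$ & 2 & 2
\end{tabular}
\end{table}

\subsection{Certificates of row-maximality}
\label{ssec:cert}

Suppose that a candidate $G$ is to be tested as a window of $I$ in column $j$. Algorithm~\ref{alg:certify} selects the set $K$ of columns on which to test it. Apart from $j$, it only takes columns of $I\up$, because these fit the other windows of $I$ as well. It also returns one proposer for each selected column.

\begin{algorithm}[!htb]
\caption{Certify$(G,I,j)$, for a record $(I,j,G)$ of round $t$}
\label{alg:certify}
\begin{algorithmic}[1]
\small
\STATE $K\leftarrow\{j\}$, $S\leftarrow\{I\}$
\FOR{each $I'\in P_t(G)$, in order}
  \IF{$T(I',G)\cap K=\emptyset$ \AND $T(I',G)\cap I\up\ne\emptyset$}
    \STATE add one column of $T(I',G)\cap I\up$ to $K$, and add $I'$ to $S$
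  \ENDIF
\ENDFOR
\RETURN $(K,S)$
\end{algorithmic}
\end{algorithm}

\begin{lemm}
\label{lem:certify}
Algorithm~\ref{alg:certify} takes time linear in the number of records of $G$ in round $t$, and its result satisfies the following.
\begin{enumerate}
\item[(a)] We have $j\in K\subseteq I\up\cup\{j\}$, $S\subseteq P_t(G)$ and $|S|=|K|$. The extreme rows of $G$ are known in every column of $K$.
\item[(b)] If $G$ is due in round $t$ and $I$ is tight, then $K$ meets $B(G,r)$ for every $r\notin G$, and all members of $S$ are tight.
\end{enumerate}
\end{lemm}

\begin{proof}
The set $I\up$ is stored as a membership array. We mark $K$ in a global array and clear the marks afterwards. Each record then costs constant time.

(a) Line 4 adds a new column and a new extent. The extent is never $I$, since $j\in T(I,G)\cap K$. Every column of $K$ comes from a record of $G$, which supplies the extreme rows.

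(b) We claim that once a tight $I'$ has been scanned, $K$ meets $T(I',G)$. If $T(I',G)=T(I,G)$, both sets contain $j$. Otherwise $T(I',G)\not\subseteq T(I,G)$, because $T(I,G)$ is a minimal blocking set. By Lemma~\ref{lem:due}(b), $T(I',G)$ then meets $G\up\setminus T(I,G)=I\up$. So either $K$ already meets $T(I',G)$, or line 4 is executed. This proves the claim.

By Lemma~\ref{lem:due}(a), the final $K$ meets every minimal blocking set, and hence every blocking set. If $I'$ is not tight, Property~\ref{prop:tight} and the claim show that $K$ meets $T(I',G)$ before $I'$ is scanned. Thus $I'$ does not enter $S$.
\end{proof}

\subsection{Testing many windows together}
\label{ssec:sieve}

A conflict between an outside row and one window excludes that row from all the windows on one side.

\begin{lemm}
\label{lem:side}
Let $G$ and $G'$ be windows of $I$ in column $j$, and let $r\in X_j\setminus I$. Let $x\in G$ and $k\in I\up\cup\{j\}$ be such that $k$ does not fit $\{x,r\}$. Suppose that
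\[
[\,a_{xj}\le a_{rj}\text{ and }G'\preceq G\,]\qquad\text{or}\qquad[\,a_{xj}>a_{rj}\text{ and }G\preceq G'\,].
\]
Then $B(G',r)$ contains $j$ or $k$.
\end{lemm}

\begin{proof}
Both $j$ and $k$ fit $G'$. Assume $j\notin B(G',r)$, so that $j$ fits $G'\cup\{r\}$. In the two cases we have, respectively,
\[
\lo_j(G')\le\lo_j(G)\le a_{xj}\le a_{rj}\qquad\text{and}\qquad a_{rj}<a_{xj}\le\hi_j(G)\le\hi_j(G').
\]
Either way, $a_{xj}$ lies between two values of $G'\cup\{r\}$ in column $j$. Hence $j$ fits $G'\cup\{x\}$. Since $x\in I$ and $G'$ is a window, $x\in G'$. Therefore $k$ does not fit $G'\cup\{r\}$.
\end{proof}

Let $G$ come with a set $K_G\subseteq I\up\cup\{j\}$ and with its extreme rows in these columns. A \emph{conflict} of $r$ with $G$ is a pair $(k,x)$ such that $k\in K_G$, $x$ is an extreme row of $G$ in column $k$, and $k$ does not fit $\{x,r\}$. Every $k\in K_G$ fits $G$, so it fits $G\cup\{r\}$ exactly when it fits $\{x,r\}$ for both extreme rows $x$. This includes the case in which $a_{rk}$ is missing. Thus a conflict exists if and only if $K_G$ meets $B(G,r)$, and $O(|K_G|)$ time suffices to find one or to see that there is none. Algorithm~\ref{alg:sieve} uses conflicts to steer a binary search.

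\begin{algorithm}[!htb]
\caption{Sieve$(I,j,L)$, for a set $L$ of windows of $I$ in column $j$}
\label{alg:sieve}
\begin{algorithmic}[1]
\small
\STATE put $L$ in a balanced binary search tree ordered by $\preceq$
\FOR{each $r\in X_j\setminus I$}
  \STATE $G\leftarrow$ root of the tree
  \WHILE{$G\ne\mathrm{nil}$}
    \IF{$r$ has no conflict with $G$}
      \STATE delete $G$ from the tree, and set $G\leftarrow$ root of the tree
    \ELSE
      \STATE let $(k,x)$ be a conflict of $r$ with $G$
      \STATE $G\leftarrow$ right child of $G$ if $a_{xj}\le a_{rj}$, and left child of $G$ otherwise
    \ENDIF
  \ENDWHILE
\ENDFOR
\RETURN the windows that remain in the tree
\end{algorithmic}
\end{algorithm}

\begin{lemm}
\label{lem:sieve}
If $|K_G|<2c$ for all $G\in L$, then Algorithm~\ref{alg:sieve} takes $O(c\,n_j\log n)$ time. Every returned window is an extent. A window $G\in L$ is returned whenever $K_G$ meets $B(G,r)$ for all $r\notin G$.
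\end{lemm}

\begin{proof}
Each descent from the root either deletes a window or finishes a row. So there are at most $|L|+|X_j\setminus I|\le n_j$ descents. Each visits $O(\log n)$ nodes at cost $O(c)$ per node. Building and updating the tree takes $O(n_j\log n)$ time.

Let $G'$ be returned, and let $r\notin G'$. If $r\notin X_j$, then $j\in B(G',r)$. The same holds if $r\in I$, because $G'$ is a window. Otherwise consider the last descent for $r$. It reaches nil, it finds a conflict at every visited node, and $G'$ is in the tree throughout. Either $G'$ is visited, or it lies in the subtree that the descent skips at some visited node. In both cases Lemma~\ref{lem:side} gives $B(G',r)\ne\emptyset$. Hence $G'$ is an extent.

Finally, $G$ is deleted only if $K_G\cap B(G,r)=\emptyset$ for some $r\notin G$.
\end{proof}

\subsection{Choosing where to test}

A \emph{batch} of round $t$ is a pair $(I,j)$ that occurs in a record of that round. Sieving a batch costs $O(c\,n_j\log n)$, however many of its windows take part. As $c$ may be close to $m$, we cannot afford to sieve all batches. However, a candidate whose certificate has $c$ columns comes with $c$ proposers. The next lemma uses this freedom to cancel the factor $c$.

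Let $M_t$ be the number of records of round $t$, and define
\begin{equation}
\Phi_t=\sum_{\text{batches }(I,j)\text{ of round }t}\ \frac{n_j}{t-|I\up|}. \label{eq:phi}
\end{equation}
Given a set $S_G\subseteq P_t(G)$, we say that $G$ is \emph{eligible} for the batch $(I,j)$ if $I\in S_G$ and $j\in T(I,G)$.

\begin{lemm}
\label{lem:cover}
Let $U$ be a non-empty set of candidates of round $t$, with $|S_G|\ge c\ge1$ for every $G\in U$. In $O(M_t\log n)$ time we can assign each $G\in U$ to one batch for which it is eligible, so that
\[
\sum_{\text{used batches }(I,j)}n_j\ \le\ \frac{2(\lceil\log n\rceil+1)\,\Phi_t}{c}.
\]
\end{lemm}

\begin{proof}
List the eligible candidates of each batch. Then make one pass over the batches for each threshold $\theta=1,\frac12,\dots,2^{-\lceil\log n\rceil}$. If the visited batch $(I,j)$ has at least $\theta n_j$ unassigned eligible candidates, assign all of them to it. A pass takes $O(M_t)$ time. In the last pass $\theta n_j\le1$, so no candidate is left unassigned.

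At the start of a pass, each batch $(I,j)$ has at most $2\theta n_j$ unassigned eligible candidates. For the first pass this holds because $I$ has at most $n_j$ windows in column $j$. For the others it is ensured by the previous pass.

Give the batch $(I,j)$ the weight $1/(t-|I\up|)$. Each $I\in S_G$ makes $G$ eligible for $|T(I,G)|=t-|I\up|$ batches, of total weight 1. So the batches for which $G$ is eligible have total weight at least $c$. Let $U'$ be the set of candidates that are unassigned at the start of the pass. Summing over $U'$ gives
\[
c\,|U'|\le\sum_{(I,j)}\frac{2\theta n_j}{t-|I\up|}=2\theta\,\Phi_t .
\]
Every batch used in this pass takes at least $\theta n_j$ members of $U'$. The values $n_j$ of these batches therefore add up to at most $|U'|/\theta\le2\Phi_t/c$. Summing over the passes finishes the proof.
\end{proof}

\subsection{The complete algorithm}
\label{ssec:algo}

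Algorithm~\ref{alg:main} shows the pseudocode of Sieve\_CVC. The size of a certificate depends on the batch where it is built, so the algorithm tries the scales $c=1,2,4,\dots$ in turn. When a certificate is too long for the current scale, the candidate is postponed. The failed attempt provides the proposers that it needs at the next scale.

\begin{algorithm}[!htb]
\caption{Sieve\_CVC$(\mathbf{A}_{n\times m},\minRow,\epsilon_1,\dots,\epsilon_m)$}
\label{alg:main}
\begin{algorithmic}[1]
\small
\STATE Expand$(X)$
\FOR{$t\leftarrow1$ to $m$}
  \STATE build the lists $P_t(G)$ from the proposals filed for round $t$
  \STATE $U\leftarrow$ the candidates of round $t$ that are not flagged as found
  \STATE $S_G\leftarrow\{\text{first member of }P_t(G)\}$ for each $G\in U$, and $c\leftarrow1$
  \WHILE{$U\ne\emptyset$}
    \STATE assign the members of $U$ to batches \COMMENT{Lemma~\ref{lem:cover}}
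    \FOR{each used batch $(I,j)$}
      \STATE $L\leftarrow\emptyset$
      \FOR{each $G$ assigned to $(I,j)$}
        \STATE $(K_G,S_G)\leftarrow\text{Certify}(G,I,j)$
        \IF{$|K_G|<2c$}
          \STATE move $G$ from $U$ to $L$
        \ENDIF
      \ENDFOR
      \FOR{each $G$ returned by Sieve$(I,j,L)$}
        \STATE flag $G$ as found, and call Expand$(G)$
      \ENDFOR
    \ENDFOR
    \STATE $c\leftarrow2c$
  \ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

The procedure Expand$(G)$ is the only place where a row-set is written out. It has three steps.
\begin{enumerate}
\item If $G\neq X$, recover the rows of $G$ from the record $(I,j,G)$ used in the sieve. They are the rows of $I\cap X_j$ with value in $[\lo_j(G),\hi_j(G)]$. Compute $G\up$ by scanning the columns, and report $(G,G\up)$. Store membership arrays for $G$ and $G\up$, and $m$ list heads for the future batches of $G$.
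\item For every $k\notin G\up$, slide through the windows of $G$ in column $k$. Maintain the name of the current set as in Section~\ref{ssec:names}, starting and ending with the empty set. Create a record $(G,k,H)$ for each large window $H$.
\item Group these records by the name of $H$, using a list head attached to the name. This yields the sets $T(G,H)$. File each proposal in the list of round $|G\up|+|T(G,H)|$.
\end{enumerate}

By Lemma~\ref{lem:sieve}, only large extents are expanded. If $G$ is expanded in round $t$, then $|G\up|\ge t$ by \eqref{eq:round}, so its proposals go to rounds after $t$. Thus the records of a round do not change once the round has begun.

\begin{lemm}
\label{lem:invariant}
Let $0\le t\le m$, and regard line 1 as round 0.
\begin{enumerate}
\item[(a)] Whenever line 7 is reached, $|S_G|\ge c$ for all $G\in U$. The loop of line 6 has at most $\lfloor\log m\rfloor+1$ iterations per round.
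\item[(b)] By the end of round $t$, every large extent $G$ with $|G\up|\le t$ has been expanded.
\end{enumerate}
\end{lemm}

\begin{proof}
(a) Initially $|S_G|=c=1$. A candidate stays in $U$ only if $|S_G|=|K_G|\ge2c$, and $c$ is then doubled. Since $|K_G|\le m$, no candidate stays once $2c>m$.

(b) We use induction on $t$. An extent with no fitting column must be $X$, which settles $t=0$. Let $t\ge1$. By \eqref{eq:round} and the induction hypothesis, all proposals for round $t$ have been filed when it begins. So line 3 builds the complete lists $P_t(G)$.

Let $G$ be due in round $t$ and not yet expanded. Since $P_t(G)$ is not empty, $G$ enters $U$. The initial member of $S_G$ is tight by Property~\ref{prop:tight}. Each call Certify$(G,I,j)$ has $I\in S_G$, so by Lemma~\ref{lem:certify}(b) the members of $S_G$ are tight throughout the round. By (a), $G$ is eventually moved to a set $L$. At that moment $K_G$ meets every blocking set of $G$, again by Lemma~\ref{lem:certify}(b). Lemma~\ref{lem:sieve} shows that $G$ is returned by the sieve, and it is then expanded.
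\end{proof}

\textbf{Worst-case complexity} - Steps 1 and 3 of Expand take $O(\ell)$ time. Step 2 sets up the tree of the empty set with $O(n)$ dictionary operations, and then adds or removes a row at most $2\sum_kn_k$ times. It thus makes $O(\ell\log n)$ dictionary operations and creates at most $\ell$ records. By \eqref{eq:dict}, one call of Expand costs $O(\ell\log^2n\log^2m)$.

Now consider round $t$, without its calls of Expand. Line 3 sorts the proposals by $|T(I,G)|$ and distributes them by name. The sort keys are at most $M_t$, so counting sort gives time $O(1+M_t)$. In one iteration of the loop of line 6, the assignment costs $O(M_t\log n)$, and the calls of Certify cost $O(M_t)$ in total. By Lemmas~\ref{lem:sieve}, \ref{lem:cover} and \ref{lem:invariant}(a), the calls of Sieve cost
\[
O\Big(c\log n\sum_{\text{used }(I,j)}n_j\Big)=O(\Phi_t\log^2n).
\]
The whole round therefore costs
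\begin{equation}
O\big(1+M_t\log n\log m+\Phi_t\log^2n\log m\big). \label{eq:roundcost}
\end{equation}

Stop the execution at any moment, and let $s\ge1$ be the number of calls of Expand begun so far. All records of the rounds begun so far come from these $s$ calls. A fixed pair $(I,j)$ contributes to \eqref{eq:phi} at most once for each value $b=t-|I\up|\in\{1,\dots,m\}$. Summing over these rounds,
\[
\sum_tM_t\le s\ell,\qquad
\sum_t\Phi_t\le s\sum_{j\in Y}n_j\sum_{b=1}^m\frac1b=O(s\ell\log m).
\]
Together with \eqref{eq:roundcost} and the cost of Expand, the time elapsed since the preprocessing is
\begin{equation}
O(s\,\ell\log^2n\log^2m). \label{eq:incremental}
\end{equation}

\begin{proposition}
\label{prop:main}
Sieve\_CVC solves the problem of Section~\ref{sec:recap} for every numerical matrix $\mathbf{A}_{n\times m}$, with or without missing values, all perturbations $\epsilon_j\ge0$ and every $\minRow$. It is (1) efficient, (2) complete, (3) correct, and (4) non-redundant. After $O(nm+\ell\log n)$ preprocessing, and with its output passed through a queue, it lists the $q$ biclusters deterministically with worst-case delay
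\[
O(\ell\log^2n\log^2m)\subseteq O(nm\log^2n\log^2m).
\]
Its total time, preprocessing included, is $O(qnm\log^2n\log^2m)$, and it uses $O(nm+q\ell\log n)$ words of memory.
\end{proposition}

\begin{proof}
Parts (2)--(4) do not depend on part (1), and they show that Expand is called exactly $q$ times.

\noindent(1) Efficiency: Expand is not recursive, and each call reports one bicluster. By \eqref{eq:incremental} we can fix in advance an integer $D=O(\ell\log^2n\log^2m)$ such that the $s$-th report is complete by step $sD$ and the execution ends by step $qD$. Put the reported biclusters in a queue, and output one of them after every $D$ steps. The queue is never empty when an output is required. When the execution ends, output the biclusters that remain. Writing one bicluster takes $O(n+m)$ time, so the delay is $O(D)$. The same bound holds before the first output and after the last one.

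Each call of Expand adds $O(\ell)$ words for arrays and records, and $O(\ell\log n)$ words for names. The lists, certificates and trees of round $t$ occupy $O(M_t)$ words. With the input matrix and the queue, this gives the memory bound.

\noindent(2) Completeness: This is Lemma~\ref{lem:invariant}(b) with $t=m$.

\noindent(3) Correctness: Every report has the form $(G,G\up)$, where $G\up$ is computed directly from the matrix. The set $G$ is large, because $X$ is large and records are created only for large windows.

\noindent(4) Non-redundancy: The set $X$ is an extent, and by Lemma~\ref{lem:sieve} so is every other expanded set. Hence every reported bicluster is maximal. A window is a proper subset of an extent, so $X$ is never a candidate. Equal row-sets have equal names, so a candidate appears in $U$ once and is sieved once in a given round. After it has been expanded, its flag keeps it out of $U$ in all later rounds.
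\end{proof}

Among bounds on the total time of the form $q\cdot f(n,m)$, that of Proposition~\ref{prop:main} is optimal up to its logarithmic factors. Indeed, a constant matrix has $q=1$, and changing any entry $a_{ij}$ by more than $\epsilon_j$ changes the answer. All $nm$ entries must therefore be read. This argument does not exclude a smaller delay after preprocessing.

The proofs use only two facts about large sets: their supersets are large, and largeness can be updated in constant time while a window slides. Proposition~\ref{prop:main} thus also holds if only the rows of a target class count towards $\minRow$, provided that the class has at least $\minRow$ rows. This is the support constraint of the quantitative class association rules considered in \cite{VZ}.

\section{Concluding remarks}
\label{sec:conclusion}

We showed that the maximal perturbed CVC biclusters of a numerical dataset can be enumerated with delay near-linear in the size of the data. The time per bicluster falls from the $O(n^3m^2)$ of RIn-Close\_CVC3 to $O(nm\log^2n\log^2m)$, for the same inputs and with the same four properties. The repeated generation of a candidate, which earlier algorithms work to avoid, is what makes this possible. The repetitions identify the columns that certify row-maximality, and they pay for checking them.

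Two questions remain open here. Sieve\_CVC keeps the proposals of all the biclusters found, and we do not know whether near-linear delay is possible with polynomial memory. Also, as in \cite{VZ}, our bound does not account for a minimum number of columns: biclusters that are too narrow can be filtered out, but they still count in $q$. It would be interesting to know whether polynomial delay is possible when a minimum number of columns replaces the minimum number of rows.

\end{document}
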